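# ON A SHORT PROOF OF GOFFIN'S FINITE CONVERGENCE THEOREM FOR THE RELAXATION METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goffin's theorem gives ranges of the relaxation parameter for which the relaxation method, applied to a finite system of linear inequalities with a full dimensional solution set, stops after finitely many steps. We give a short, self-contained proof of the whole theorem, with the sharp threshold announced in the Addendum to his 1971 report. The new step is an inequality between consecutive iterates whose right side telescopes. It needs only the triangle inequality and the inequality of the arithmetic and geometric means.

## SYNOPSIS

Let $P$ be a full dimensional polyhedron defined by finitely many inequalities, and let $\nu(P)$ be its inner measure. Put

$$
\sigma(\nu)=\begin{cases}2\nu\sqrt{1-\nu^2} & \text{if } 0<\nu\le \sqrt2/2,\\[2pt] 1 & \text{if } \sqrt2/2\le\nu\le 1,\end{cases}
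\qquad\qquad \lambda^*=\frac{2}{1+\sigma(\nu(P))}.
$$

Goffin's theorem [4, (3.3.1) and Addendum] says that the relaxation method with parameter $\lambda$ terminates if

(i) $P$ is smooth enough and $\lambda\in[1,2]$, or

(ii) $\lambda\in(\lambda^*,2]$.

It also says that for $\lambda>2$ a sequence which does not terminate has no limit.

Chapter I describes the method and the earlier results. Chapter II contains the definitions and the one lemma on which part (ii) rests. Chapter III proves the theorem, and Chapter IV compares the proof with Goffin's. The Appendix recalls why $\lambda^*$ cannot be lowered. No outside result is used in the proofs.

# CHAPTER I

# THE METHOD AND WHAT IS KNOWN OF IT

## 1.1 Preliminaries

**(1.1.1)** Let $I$ be a finite non-empty index set. For $i\in I$ let $g_i(x)=\langle a^i,x\rangle+b^i$, where $a^i\in R^n$, $\|a^i\|=1$ and $b^i\in R$. We assume throughout that

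$$P=\{x\in R^n \mid g_i(x)\ge 0 \text{ for all } i\in I\}$$

has an interior point. At such a point every $g_i$ is positive.

**(1.1.2)** Fix $\lambda>0$ and $x^0\in R^n$. The *relaxation method* stops as soon as $x^q\in P$. If $x^q\notin P$, it selects an index $i^q$ minimizing $g_i(x^q)$ and sets

$$x^{q+1}=x^q+\ell_q\,a^{i^q},\qquad \ell_q=-\lambda\, g_{i^q}(x^q)>0 .$$

Thus $\ell_q$ is the length of step $q$.

## 1.2 Earlier Results

The method was studied by Agmon [1] and by Motzkin and Schoenberg [6]. They showed that for $0<\lambda<2$ the sequence terminates or converges to a point of $P$. Motzkin and Schoenberg also showed that it terminates for $\lambda=2$ when $P$ is full dimensional.

Goffin [4] extended termination to parameters below 2. The body of his report proves (ii) with the threshold $2/(1+\nu(P))$. Its Addendum announces the threshold $\lambda^*$ without proof. Since $\sigma(\nu)\ge\nu$, the second statement contains the first, and it is the second that we prove.

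Goffin returned to the subject in [5]. We have not had access to the text of that article, so our comparisons are with [4]. We know of no independent proof of the theorem.

# CHAPTER II

# TOOLS

## 2.1 Cones at a Boundary Point

The notions in this paragraph are those of [4]. For $y\in\partial P$ let $I(y)=\{i\in I\mid g_i(y)=0\}$. The *supporting cone* and the *normal cone* at $y$ are

$$C_P(y)=\{z\mid \langle a^i,z\rangle\ge0 \text{ for all } i\in I(y)\},\qquad N_P(y)=\{u\mid \langle u,z-y\rangle\le 0 \text{ for all } z\in P\}.$$

**(2.1.1)** $P$ is *smooth enough* if $-N_P(y)\subseteq C_P(y)$ for every $y\in\partial P$. Since $-a^j\in N_P(y)$ for $j\in I(y)$, this implies

$$\langle a^i,a^j\rangle\ge0\quad\text{for all } i,j\in I(y).$$

**(2.1.2)** The *inner measure* of $P$ is

$$\nu(P)=\min_{y\in\partial P}\ \max_{\|e\|=1}\ \min_{i\in I(y)}\langle a^i,e\rangle .$$

The maximum over $e$ is the sine of the half-aperture of the largest spherical cone in $C_P(y)$. It is positive, as one sees by pointing $e$ from $y$ to an interior point of $P$. There are only finitely many sets $I(y)$, so $0<\nu(P)\le1$ and $1\le\lambda^*<2$.

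## 2.2 Sequences Which Descend Along an Axis

**(2.2.1) LEMMA.** *Let $e$ be a unit vector, $\nu\in(0,1]$ and $\kappa\in R$. Let $v^0,v^1,\dots$ be non-zero vectors tending to $0$, and put $\ell_q=\|v^q-v^{q+1}\|$. Suppose that for all $q$*

$$\text{(a)}\quad \langle e,\,v^q-v^{q+1}\rangle\ge\nu\,\ell_q,\qquad\qquad \text{(b)}\quad \|v^q\|^2-\|v^{q+1}\|^2\le\kappa\,\ell_q^2 .$$

*Then $\kappa\ge\sigma(\nu)$.*

*Proof.* Write $v^q=h_qe+w^q$ with $w^q\perp e$. Summing (a) and (b) from $q$ onward gives

$$h_q\ \ge\ \nu\sum_{j\ge q}\ell_j\ \ge\ \nu\|v^q\|>0,\qquad\qquad \|v^q\|^2\ \le\ \kappa\sum_{j\ge q}\ell_j^2 .$$

Hence $\kappa>0$, and $M=\sup_q\|w^q\|/h_q$ is finite. Note that $\sup_q\|v^q\|^2/h_q^2=1+M^2$.

We claim that for every $q$

$$\sigma(\nu)\,\ell_q^2\ \le\ (1+M^2)\,(h_q^2-h_{q+1}^2). \tag{$*$}$$

Put $A=h_q-h_{q+1}$, $B=\|w^q-w^{q+1}\|$ and $S=h_q+h_{q+1}$. Then $\ell_q^2=A^2+B^2$ and $\nu\ell_q\le A\le S$, and the triangle inequality gives $B\le MS$. The right side of $(*)$ is therefore

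$$A\,(S+M^2S)\ \ge\ A\Big(S+\frac{B^2}{S}\Big).$$

*Case 1: $A<B$.* Here $c=A/\ell_q$ satisfies $\nu\le c<\sqrt2/2$. Since $S+B^2/S\ge2B$ and $\sigma$ is non-decreasing,

$$A\Big(S+\frac{B^2}{S}\Big)\ \ge\ 2AB\ =\ \sigma(c)\,\ell_q^2\ \ge\ \sigma(\nu)\,\ell_q^2 .$$

*Case 2: $A\ge B$.* Here $S\ge A\ge B$, so

$$A\Big(S+\frac{B^2}{S}\Big)\ =\ \ell_q^2+\frac{(S-A)(AS-B^2)}{S}\ \ge\ \ell_q^2\ \ge\ \sigma(\nu)\,\ell_q^2 .$$

This proves $(*)$. Summing $(*)$ from $q$ onward, we get

$$\sigma(\nu)\,\|v^q\|^2\ \le\ \kappa\,\sigma(\nu)\sum_{j\ge q}\ell_j^2\ \le\ \kappa\,(1+M^2)\,h_q^2 .$$

Divide by $h_q^2$ and take the supremum over $q$. The result is $\sigma(\nu)(1+M^2)\le\kappa\,(1+M^2)$. Q.E.D.

# CHAPTER III

# CONVERGENCE

## 3.1 Sequences Which Do Not Terminate

**(3.1.1)** Put $\kappa=2/\lambda-1$. For any point $z$ we have $\langle a^{i^q},z-x^q\rangle=g_{i^q}(z)+\ell_q/\lambda$. Expanding the square of $x^{q+1}-z=(x^q-z)+\ell_qa^{i^q}$ therefore gives

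$$\|x^q-z\|^2-\|x^{q+1}-z\|^2=\kappa\,\ell_q^2+2\,\ell_q\,g_{i^q}(z).$$

**(3.1.2) LEMMA.** *Suppose that the relaxation sequence is infinite.*

*(a) If $\lambda\le2$, it converges.*

*(b) If it converges to $x^*$, for whatever $\lambda>0$, then $x^*\in\partial P$ and $i^q\in I(x^*)$ for all large $q$.*

*Proof.* (a) Let $z$ be interior to $P$, and let $\rho=\min_i g_i(z)>0$. As $\kappa\ge0$, the right side of (3.1.1) is at least $2\rho\,\ell_q$. Hence $\sum_q\ell_q\le\|x^0-z\|^2/(2\rho)$, and the sequence is Cauchy.

(b) For each $i$ we have $g_i(x^q)\ge-\ell_q/\lambda$, and $\ell_q\to0$. So $x^*\in P$. No $x^q$ lies in $P$, so $x^*\in\partial P$. If $g_i(x^*)>0$, then $g_i(x^q)>0$ for large $q$, and $i$ is no longer selected. Since $I$ is finite, the assertion follows. Q.E.D.

## 3.2 Finite Convergence

**(3.2.1) THEOREM (Goffin).** *Let $P$ be a full dimensional polyhedron given by finitely many inequalities, as in (1.1.1). From any initial point, the relaxation method reaches $P$ in finitely many steps if*

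*(i) $P$ is smooth enough and $1\le\lambda\le2$, or*

*(ii) $\lambda^*<\lambda\le2$, where $\lambda^*=2/\big(1+\sigma(\nu(P))\big)$.*

*If $\lambda>2$, the sequence either reaches $P$ in finitely many steps or has no limit.*

*Proof.* If one of the three assertions fails, then by (3.1.2)(a) the sequence is infinite and has a limit $x^*$. By (3.1.2)(b), $x^*\in\partial P$, and after discarding finitely many terms we may assume that $i^q\in I(x^*)$ for all $q$.

*Case 1: $P$ is smooth enough and $\lambda\ge1$.* By (2.1.1), no step decreases $g_i$ for any $i\in I(x^*)$. Also

$$g_{i^q}(x^{q+1})=(1-\lambda)\,g_{i^q}(x^q)\ge0 .$$

So an inequality, once selected, is satisfied ever after and is never selected again. This is impossible, since the sequence is infinite and $I$ is finite.

*Case 2: $\lambda>\lambda^*$.* This case covers both (ii) and $\lambda>2$. By (2.1.2) there is a unit vector $e$ with $\langle a^i,e\rangle\ge\nu(P)$ for all $i\in I(x^*)$. The vectors $v^q=x^*-x^q$ are non-zero and tend to $0$.

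Since $v^q-v^{q+1}=\ell_qa^{i^q}$, they satisfy (2.2.1)(a) with $\nu=\nu(P)$. Since $g_{i^q}(x^*)=0$, identity (3.1.1) with $z=x^*$ gives (2.2.1)(b), with equality. Hence $2/\lambda-1\ge\sigma(\nu(P))$, that is, $\lambda\le\lambda^*$. This is a contradiction. Q.E.D.

The same proof allows other selection rules and variable parameters. Let $d(x)=\max_i\big(-g_i(x)\big)$. At step $q$, select any violated index $i^q$, use a parameter $\lambda_q$, and put $\varepsilon_q=-g_{i^q}(x^q)/d(x^q)\in(0,1]$.

**(3.2.2) COROLLARY.** *Let $P$ be as in (3.2.1), and let all $\lambda_q$ lie in $[\underline\lambda,2]$. Assume that $\underline\lambda>\lambda^*$, or that $P$ is smooth enough and $\underline\lambda\ge1$. Then there is no infinite relaxation sequence with $\sum_q\varepsilon_q=\infty$.*

*Proof.* Suppose there is one. As in (3.1.2)(a), $\sum_q\ell_q<\infty$ and $x^q\to x^*$. We have $\ell_q\ge\varepsilon_q\,d(x^q)$, so $d(x^*)>0$ would force $\sum_q\varepsilon_q<\infty$. Hence $x^*\in P$. The rest of (3.1.2)(b) and the two cases above go through, with $\kappa=2/\underline\lambda-1$ in (2.2.1)(b). Q.E.D.

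This contains the termination statements of [4] under the conditions $\limsup\varepsilon_q>0$ (Corollary (3.3.3)) and $\sum\varepsilon_q^2=\infty$ (Addendum, item 4).

# CHAPTER IV

# WHAT HAS BEEN SAVED?

## 4.1 Borrowed Ideas

Identity (3.1.1), the reduction to the inequalities tight at the limit, and the argument of Case 1 of (3.2.1) all appear in [4]. So does the idea of watching the angle between $x^*-x^q$ and the axis of the largest spherical cone in $C_P(x^*)$.

The estimate in (3.1.2)(a) is of the kind used for the perceptron by Ridgway; see Block and Levin [3], and Bauschke and Tung [2]. Playing a linear functional against a squared norm is likewise familiar from Novikoff's proof [7].

The contribution of this note is Lemma (2.2.1): the inequality $(*)$, and the supremum argument that uses it.

## 4.2 Comparison

The proof of (ii) in [4] shows that the cosine of the angle just mentioned drops by a fixed amount at every step. To do so it

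1. traps the sequence in the normal cone at the limit, and encloses that cone in the polar of a spherical cone;
2. introduces a second condition number, the outer measure, and uses its positivity to bound the relative step length from below;
3. derives a recurrence for the cosine, and minimizes the resulting lower bound by means of its derivatives in two variables.

This yields the threshold $2/(1+\nu(P))$. According to the Addendum, finer estimates are needed to reach $\lambda^*$.

None of these three steps occurs here. Instead of following the angle, we take its supremum, which enters $(*)$ through the factor $1+M^2$ and cancels at the end. Because $(*)$ is summed, short steps do no harm and need no lower bound. The parameter $\lambda$ plays no part in $(*)$, and the two cases in its proof give the two branches of the sharp threshold. The theory of Fejér-monotone sequences is not needed either.

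# APPENDIX

## The Threshold Is Attained

The following is the extremal case of the example in [4, (A.1.2.1)], where it is credited to [6]. It is not used above.

Let $0<\alpha<\pi/4$, $s=\sin\alpha$ and $c=\cos\alpha$, and let

$$P=\{(\xi,\eta)\in R^2\mid s\xi+c\eta\ge0,\ \ s\xi-c\eta\ge0\}.$$

Then $\nu(P)=s$ and $\lambda^*=2/(s+c)^2$. Take $\lambda=\lambda^*$ and $x^0=(-1,-1)$. Only the first inequality is violated, by the amount $s+c$, so

$$x^1=(-1,-1)+\frac{2}{s+c}\,(s,c)=\tau\,(-1,1),\qquad \tau=\frac{c-s}{c+s}\in(0,1).$$

By symmetry and homogeneity, $x^q=\tau^q\,\big(-1,(-1)^{q+1}\big)$, which never lies in $P$. Thus, for each value of the inner measure in $(0,\sqrt2/2)$, part (ii) of (3.2.1) can fail at $\lambda=\lambda^*$. For this sequence $M=1$, and $(*)$ is an equality at every step.

# BIBLIOGRAPHY

[1] Agmon, S., "The Relaxation Method for Linear Inequalities," Canadian J. Math., Vol. 6, pp. 382–392, (1954).

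[2] Bauschke, H.H. and Tran Thanh Tung, "Finite Convergence of a Generalized Perceptron Algorithm," arXiv:2604.22265, (2026).

[3] Block, H.D. and S.A. Levin, "On the Boundedness of an Iterative Procedure for Solving a System of Linear Inequalities," Proc. Amer. Math. Soc., Vol. 26, pp. 229–235, (1970).

[4] Goffin, J.L., "On the Finite Convergence of the Relaxation Method for Solving Systems of Inequalities," ORC 71-36, Operations Research Center, University of California, Berkeley, with Errata and Addendum, (1971).

[5] Goffin, J.L., "The Relaxation Method for Solving Systems of Linear Inequalities," Math. Oper. Res., Vol. 5, pp. 388–414, (1980).

[6] Motzkin, T.S. and I.J. Schoenberg, "The Relaxation Method for Linear Inequalities," Canadian J. Math., Vol. 6, pp. 393–404, (1954).

[7] Novikoff, A.B.J., "On Convergence Proofs on Perceptrons," Proc. Symposium on the Mathematical Theory of Automata, Vol. 12, pp. 615–622, (1962).
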